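\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{rk}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Eo}{E^{\rm opt}}
\newcommand{\El}{E^{\rm lin}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Optimal Linear System Identification in the Disc Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

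\begin{document}
\maketitle

\begin{abstract}
This article determines, up to absolute constants, the smallest worst-case $\cH_\infty$-error with which a linear algorithm can identify a stable system from point values of its transfer function. The evaluation points in the closed disc and the noise levels are arbitrary. The model is either any intersection of polynomial approximability sets or the classical model of Helmicki, Jacobson, and Nett. The cost of linearity turns out to be the Carleson norm of a scalar extremal function. As a consequence, a sequence of finite sets $Z_j$ allows for the linear recovery of every function in the disc algebra if and only if $\sum_{\zeta\in Z_j}(1-|\zeta|)\to\infty$, which answers a question of Ivanov and Shekhtman. For near-best recovery at degree $n$, the threshold for this sum is $\ln\ln n+O(1)$.
\end{abstract}

\noindent{\it Key words and phrases:} optimal recovery, system identification, disc algebra, linear algorithms, Carleson measures.

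\noindent{\it AMS classification:} 93B30, 41A65, 46J15, 30H05.

\section{Background and Motivation}

Robust control calls for a stable model that is close to the true system at all frequencies. The corresponding identification problem is to approximate a transfer function, uniformly on the unit disc and by an analytic function, from finitely many measurements. Its worst-case version was formulated by Helmicki, Jacobson, and Nett \cite{HJN}. If the output were allowed to be any bounded function, then linear algorithms would be optimal over convex balanced model sets, since each value can be estimated optimally by a linear rule \cite{MR}. But these estimates need not depend analytically on the point, so they need not describe a stable system.

Ettehad and Foucart \cite{EF} brought the approximability models of \cite{BCDDPW,DFPW} to this subject. They obtained optimal algorithms for identification in $\cH_2$ and for the estimation of a boundary value in the disc algebra, and both algorithms are linear. For identification in the disc algebra, their results give the performance of unrestricted algorithms within a factor of two. They leave undetermined the performance of linear algorithms. Their treatment of the disc algebra is also confined to exact data, to points on the torus, and to a single approximability set.

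Linearity is known to be a real constraint here. Somorjai \cite{So} proved that no sequence of linear operators using finitely many values on the torus converges on the whole disc algebra. Partington \cite{Pa92} proved that there is no robustly convergent linear identification algorithm, see also \cite{Pa97}. In the other direction, Totik \cite{To} showed that linear recovery is possible from finite sets $Z_j$ inside the disc when $\sum_{\zeta\in Z_j}(1-|\zeta|)\to\infty$. Ivanov and Shekhtman \cite{IS} asked for which points linear recovery is possible, and they obtained a partial converse to Totik's theorem for points satisfying a Carleson condition. To our knowledge, the general question has remained open.

The purpose of this article is to settle the quantitative problem behind these results. We give a formula for the optimal error of linear identification that holds, with absolute constants, for every set of points and all noise levels. It covers arbitrary intersections of polynomial approximability sets as well as the model of \cite{HJN}. The full converse to Totik's theorem is one of its consequences.

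Section \ref{SecPF} introduces the quantities involved. Section \ref{SecMain} states and proves the formula. Section \ref{SecPts} works out what it says about the placement of the points, and Section \ref{SecConc} lists some remaining questions. The upper bounds rest on a lifting theorem for vector-valued analytic functions, which is proved in the appendix.

\section{Problem Formulation}\label{SecPF}

Let $\bD$ be the open unit disc and $\bT$ its boundary. The disc algebra $\cA$ consists of the functions analytic on $\bD$ and continuous on $\overline\bD$, with the uniform norm $\|\cdot\|_\infty$. We write $d\xi$ for normalized arc length on $\bT$, $d\sigma$ for normalized area on $\bD$, and $P_z(\xi)=(1-|z|^2)/|\xi-z|^2$ for the Poisson kernel. The letter $C$ and the symbols $\lesssim$, $\gtrsim$, $\asymp$ always refer to {\em absolute} constants.

We are given distinct points $\zeta_1,\ldots,\zeta_m\in\overline\bD$, noise levels $\delta_1,\ldots,\delta_m\ge0$, and a convex balanced model set $\cK\subseteq\cA$. We put $\cL(F)=(F(\zeta_1),\ldots,F(\zeta_m))$. A pair $(F,y)\in\cK\times\bC^m$ is {\em admissible} if $|y_k-F(\zeta_k)|\le\delta_k$ for all $k$, and the data are {\em exact} if all the $\delta_k$ vanish. The error of an algorithm $A:\bC^m\to\cA$ is the supremum of $\|F-A(y)\|_\infty$ over admissible pairs. Its infimum over all algorithms is denoted by $\Eo(\cK)$, and its infimum over linear algorithms by $\El(\cK)$.

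Let $\cP_n$ be the space of polynomials of degree less than $n$, with $\cP_0=\{0\}$. The model sets of interest are
\begin{align*}
\cK(\eps,\cV)&:=\{F\in\cA:\dist(F,\cV)\le\eps\},\\
\cK(\boldsymbol\eps)&:=\{F\in\cA:\dist(F,\cP_n)\le\eps_n\mbox{ for all }n\ge0\},\\
\cK_{\rho,M}&:=\{F:F\mbox{ is analytic and }|F|\le M\mbox{ on }\rho\bD\}.
\end{align*}
Here $\cV$ is a finite-dimensional subspace of $\cA$, $\eps>0$, $M>0$, $\rho>1$, and $\boldsymbol\eps=(\eps_n)_{n\ge0}$ is any nonincreasing sequence in $(0,\infty]$. The set $\cK(\eps,\cP_n)$ studied in \cite{EF} is the case where $\eps_l=\infty$ for $l<n$ and $\eps_l=\eps$ for $l\ge n$. The set $\cK_{\rho,M}$ is the model of \cite{HJN}.

The functions that cannot be told apart from zero form a set $\cK^0$ of radius $R$, where
\[
\cK^0:=\{F\in\cK:|F(\zeta_k)|\le\delta_k\mbox{ for all }k\},\qquad R:=\sup_{F\in\cK^0}\|F\|_\infty .
\]
We assume that $R<\infty$, since otherwise every algorithm has infinite error. The following facts are known.
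\begin{enumerate}[(i)]
\item One has $R\le\Eo(\cK)\le2R$, see \cite{MR}. For exact data and $\cK=\cK(\eps,\cV)$, one has $R=\mu\eps$, where
\[
\mu:=\sup_{F\in\ker(\cL)\setminus\{0\}}\frac{\|F\|_\infty}{\dist(F,\cV)}\ge1 .
\]
\item If all the points lie on $\bT$, then $\mu=1+\sup\{\|V\|_\infty:V\in\cV,\ \max_k|V(\zeta_k)|\le1\}$, see \cite[Lemma 4]{EF}.
\item If $m\ge2n$ and $p\in\cP_n$ is bounded by $1$ at the $m$th roots of unity, then $\|p\|_\infty\lesssim1$, see e.g.\ \cite{RS}.
\end{enumerate}

Thus $R$ governs unrestricted algorithms. We shall see that linear algorithms are governed by $R$ and by the function
\begin{equation}\label{DefNu}
\nu(z):=\sup\{|F'(z)|:F\in\cK^0,\ F(z)=0\},\qquad z\in\bD .
\end{equation}
It measures the uncertainty left in $F'(z)$ when the exact value $F(z)$ is appended to the data. The Hahn--Banach theorem gives $\nu(z)=\inf_{c\in\bC}\sup_{F\in\cK^0}|F'(z)-cF(z)|$, so $\nu$ is upper semicontinuous. The Schwarz--Pick lemma gives $\nu(z)\le R/(1-|z|^2)$. We also need the truncations
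\[
\nu_n:=\nu\,\mathbf 1_{\{|z|\le r_n\}},\qquad r_n:=\frac n{n+1}.
\]

The {\em Carleson norm} $\|f\|_\cC$ of a measurable function $f\ge0$ on $\bD$ is the smallest constant such that
\[
\int_\bD|G|\,f\,d\sigma\le\|f\|_\cC\,\|G\|_{\cH_1}\qquad\mbox{for all }G\in\cH_1 .
\]
By Carleson's embedding theorem \cite[Chapter II]{Ga},
\begin{equation}\label{C1}
\|f\|_\cC\asymp\sup_{\xi\in\bT,\ h>0}\ \frac1h\int_{\bD\cap\{|z-\xi|<h\}}f\,d\sigma .
\end{equation}
Taking $G=1$, and using the monotonicity of the circular means of $|G|$, we also have
\begin{equation}\label{C2}
\|f\|_\cC\ge\int_\bD f\,d\sigma,\qquad\mbox{with equality when $f$ is radial}.
\end{equation}
Finally, \eqref{C1} shows that $1/|z-\zeta|$ has Carleson norm $\lesssim1$ for every $\zeta$. Applying this to each product $Ga_k$ and summing, we obtain, for $a_1,\ldots,a_m\in\cA$,
\begin{equation}\label{C3}
\bigg\|\sum_{k=1}^m\frac{|a_k(z)|}{|z-\zeta_k|}\bigg\|_\cC\lesssim\max_{\xi\in\bT}\sum_{k=1}^m|a_k(\xi)| .
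\end{equation}

\section{Optimal Linear Identification in $\cA$}\label{SecMain}

\subsection{Optimal performance}

The main result is the following. We stress that its constants do not depend on the points, on their number, on the noise levels, or on the parameters of the model.

\begin{thm}\label{ThmMain}
For any distinct $\zeta_1,\ldots,\zeta_m\in\overline\bD$ and any $\delta_1,\ldots,\delta_m\ge0$, one has
\begin{align}
\label{Main1}\El(\cK)&\asymp\Eo(\cK)+\inf_{n\ge0}\big(\eps_n+\|\nu_n\|_\cC\big)&&\mbox{if }\cK=\cK(\boldsymbol\eps),\\
\label{Main2}\El(\cK)&\asymp\Eo(\cK)+\|\nu_n\|_\cC&&\mbox{if }\cK=\cK(\eps,\cP_n),\\
\label{Main3}\El(\cK)&\asymp\min\big\{M,\ \Eo(\cK)+\|\nu\|_\cC\big\}&&\mbox{if }\cK=\cK_{\rho,M}.
\end{align}
\end{thm}

Since $\Eo(\cK(\eps,\cP_n))\ge\eps$, the estimate \eqref{Main2} is a special case of \eqref{Main1}. The next two subsections establish the lower and upper bounds in \eqref{Main1} and \eqref{Main3}.

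\subsection{The obstruction to linear algorithms}

We start from an elementary inequality: for $\xi\in\bT$ and $|w|\ge1$, $w\ne\xi$,
\begin{equation}\label{Kernel}
|w-\xi|\int_\bD\frac{P_z(\xi)}{|w-z|^2}\,d\sigma(z)\le16 .
\end{equation}
To see this, put $t=|w-\xi|$ and $s=\min\{|z-\xi|,|z-w|\}$. Since $1-|z|^2\le2s$, the integrand is at most $2/(s\max\{s,t/2\}^2)$. We split $\bD$ according to which of $\xi$ and $w$ is closer, and use polar coordinates around that point. The angle ranges over an interval of length at most $\pi$, so each part contributes at most $\int_0^\infty2\max\{s,t/2\}^{-2}ds=8/t$.

Inequality \eqref{Kernel} allows test functions attached to different points $z$ to be added up without leaving a fixed multiple of the model set. The next lemma turns this property into a lower bound.

\begin{lem}\label{LemLow}
Let a linear algorithm $A$ have error $E<\infty$ over $\cK$, and put $T=A\circ\cL$. Let $0<r<1$ and let $K_z\in\cA$ depend continuously on $z$ for $|z|\le r$, with $K_z(z)=1$. For $F\in\cA$, define $D_zF\in\cA$ by
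\[
D_zF(w):=\frac{F(w)-F(z)-F'(z)(w-z)K_z(w)}{(w-z)^2}.
\]
Assume that
\begin{enumerate}[(a)]
\item $\|K_z-TK_z\|_\infty\le1/2$ for $|z|\le r$;
\item for every $\xi\in\bT$, every measurable $\theta$ with $|\theta|\le1$, and every measurable map $z\mapsto F_z\in\cK^0$ taking finitely many values, the set $64\,\cK$ contains the function
\begin{equation}\label{DefH}
H(w):=(w-\xi)\int_{|z|\le r}\theta(z)P_z(\xi)\,D_zF_z(w)\,d\sigma(z).
\end{equation}
\end{enumerate}
Then $\|\nu\,\mathbf 1_{\{|z|\le r\}}\|_\cC\lesssim E$.
\end{lem}

\begin{proof}
With $T$ acting in the variable $w$, we set
\[
h_{z,F}(t):=T\big[(w-t)D_zF\big](t)=T[wD_zF](t)-t\,T[D_zF](t),\qquad t\in\overline\bD .
\]
The second expression shows that $h_{z,F}\in\cA$. This is where the analyticity of the output of $A$ is used. For $G\in\cH_1$ and $z\mapsto F_z$ as in (b), the Poisson inequality for $Gh_{z,F_z}$ yields
\[
\int_{|z|\le r}|G(z)h_{z,F_z}(z)|\,d\sigma(z)\le\int_\bT|G(\xi)|\bigg[\int_{|z|\le r}P_z(\xi)|h_{z,F_z}(\xi)|\,d\sigma(z)\bigg]d\xi .
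\]
For fixed $\xi$ and a suitable unimodular $\theta$, the bracket equals $(TH)(\xi)$, with $H$ as in \eqref{DefH}. Since $H(\xi)=0$, it is at most $\|H-TH\|_\infty\le64E$.

Let $\gamma(z):=\sup_{F\in\cK^0}|h_{z,F}(z)|$ for $|z|\le r$, and $\gamma(z):=0$ elsewhere. Take a dense sequence in $\cK^0$, and let $F_z$ maximize $|h_{z,F}(z)|$ among its first $N$ terms. Letting $N\to\infty$, monotone convergence gives $\|\gamma\|_\cC\le64E$.

Now write $A(y)=\sum_ky_ka_k$. The admissible pairs with $F=0$ show that $\sum_k\delta_k|a_k|\le E$ on $\bT$. Let $|z|\le r$ be different from the $\zeta_k$, and let $F\in\cK^0$ vanish at $z$. We apply $T$ to the identity $(w-z)D_zF=F/(w-z)-F'(z)K_z$ and evaluate at $z$, to find
\[
F'(z)\,(TK_z)(z)=\sum_{k=1}^m\frac{F(\zeta_k)\,a_k(z)}{\zeta_k-z}-h_{z,F}(z).
\]
By (a), we have $|(TK_z)(z)|\ge1/2$. Hence
\[
\nu(z)\le2\sum_{k=1}^m\frac{\delta_k|a_k(z)|}{|z-\zeta_k|}+2\gamma(z),
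\]
and \eqref{C3} finishes the proof.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem \ref{ThmMain}]
Consider a linear algorithm with error $E<\infty$, and recall that $R\le\Eo(\cK)\le E$.

Suppose first that $\cK=\cK(\boldsymbol\eps)$. Every multiple of $\prod_k(w-\zeta_k)$ of norm at most $\eps_m$ lies in $\cK^0$, so $0<\eps_m\le R\le E$. There is thus a smallest $n$ with $\eps_n\le4E$, and it suffices to prove that $\|\nu_n\|_\cC\lesssim E$. This is trivial if $n=0$. If $n\ge1$, we apply Lemma \ref{LemLow} with $r=r_n$ and
\[
K_z(w):=\frac{\sum_{j<n}\bar z^jw^j}{\sum_{j<n}|z|^{2j}}\in\cP_n .
\]
Summing the geometric series and using $|z|^n\le r_n^n\le1/2$, we get
\[
\|K_z\|_\infty=\frac{1+|z|}{1+|z|^n}\le2,\qquad|K_z(w)|\le\frac{2(1-|z|^2)}{|w-z|}\quad\mbox{for }w\in\bT .
\]
Since $\eps_l>4E$ for $l<n$, the polynomial $2EK_z$ belongs to $\cK$, and (a) follows.

Next, the bound $|F'(z)|\le\|F\|_\infty/(1-|z|^2)$ gives $|D_zF(w)|\le4\|F\|_\infty/|w-z|^2$ on $\bT$. By \eqref{Kernel}, the linear map $(F_z)\mapsto H$ defined by \eqref{DefH} therefore satisfies $\|H\|_\infty\le64\max_z\|F_z\|_\infty$ for arbitrary $F_z\in\cA$. For $l\ge n$, it sends families in $\cP_l$ to $\cP_l$. Hence, when the $F_z$ are in $\cK^0$, subtracting from them their best approximants gives
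\[
\dist(H,\cP_l)\le64\,\eps_l\qquad\mbox{for }l\ge n .
\]
For $l<n$, we have $\dist(H,\cP_l)\le\|H\|_\infty\le64R\le64\,\eps_l$. This proves (b), and with it the lower bound in \eqref{Main1}.

Suppose now that $\cK=\cK_{\rho,M}$. We may assume that $E\le M/4$. We take any $r<1$ and
\[
K_z(w):=\frac{\rho^2-|z|^2}{\rho^2-\bar zw}.
\]
As $|K_z|\le2$ on $\rho\bD$, we have $\|K_z-TK_z\|_\infty\le2E/M\le1/2$, which is (a). For $F\in\cK$, we have $|F'(z)|\le M\rho/(\rho^2-|z|^2)$. Moreover, $|\rho^2-\bar zw|=\rho|w-z|$ when $|w|=\rho$. It follows that $|D_zF(w)|\le(3+o(1))M/|w-z|^2$ as $|w|\to\rho$, uniformly for $|z|\le r$. By \eqref{Kernel} and the maximum principle, $|H|\le48M$ on $\rho\bD$, which gives (b). We apply Lemma \ref{LemLow} and let $r\to1$ to conclude that $\|\nu\|_\cC\lesssim E$.
\end{proof}

\subsection{The existence of good linear algorithms}

We now have to choose good pointwise estimators that depend analytically on the point. This is a lifting problem of the kind studied, for a whole space at a time, in the theory of $\cH_1$-projective Banach spaces \cite{Ko}. What is needed here is a bound for an individual function, valid in every normed space. For an analytic function $f$ with values in a normed space, we put
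\[
\nu_f(z):=\inf_{c\in\bC}\|f'(z)-cf(z)\| .
\]

\begin{thm}\label{ThmLift}
Let $X$ be a finite-dimensional complex normed space, let $N$ be a subspace, and let $q:X\to X/N$ be the quotient map. For every bounded analytic $f:\bD\to X/N$, there is an analytic $b:\bD\to X$ such that $q\circ b=f$ and
\[
\sup_\bD\|b\|\lesssim\sup_\bD\|f\|+\|\nu_f\|_\cC .
\]
\end{thm}

The proof is in the appendix. In terms of recovery, the theorem reads as follows.

\begin{prop}\label{PropUp}
Let $\cS\subseteq\cA\times\bC^m$ be convex and balanced. Define $R_\cS$ and $\nu_\cS$ like $R$ and $\nu$, with $\{F:(F,0)\in\cS\}$ in place of $\cK^0$. There is a linear map $A:\bC^m\to\cH_\infty$ such that
\begin{equation}\label{Up}
\|F-A(y)\|_\infty\le C\big(R_\cS+\|\nu_\cS\|_\cC\big)\qquad\mbox{for all }(F,y)\in\cS .
\end{equation}
\end{prop}

\begin{proof}
We may assume that the right-hand side is finite. Let $\cS'$ be the convex balanced hull of a finite subset of $\cS$. We norm the span of $\cS'$ so that $\cS'$ is the unit ball, and we let $X$ be the dual space. Let $N\subseteq X$ consist of the functionals $(F,y)\mapsto\sum_ka_ky_k$. This is the annihilator of the subspace $\{y=0\}$, so $X/N$ is the dual of that subspace.

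Let $f(z)\in X/N$ be the class of the functional $(F,y)\mapsto F(z)$. Then $\|f(z)\|\le R_\cS$. Moreover, $\nu_f(z)$ is the norm of the restriction of $f'(z)$ to the kernel of $f(z)$, so $\nu_f\le\nu_\cS$. The lifting provided by Theorem \ref{ThmLift} has the form $b(z):(F,y)\mapsto F(z)-\sum_ka_k(z)y_k$ with $a_k\in\cH_\infty$. Hence \eqref{Up} can be achieved on $\cS'$.

To pass to $\cS$, fix finitely many pairs in $\cS$ whose second components span the same subspace of $\bC^m$ as the second components of all pairs in $\cS$. We consider only maps $A$ vanishing on a fixed complement of this subspace. For each finite subset of $\cS$ containing the fixed pairs, the maps satisfying \eqref{Up} on that subset form a nonempty set. By Montel's theorem, this set is compact for locally uniform convergence. These compact sets have the finite intersection property, so they have a common element.
\end{proof}

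We shall use the de la Vall\'ee Poussin operator $\sV_n:\cH_\infty\to\cP_{2n}$, which multiplies the $j$th Taylor coefficient by $\min\{1,(2-j/n)_+\}$. It has norm at most $3$ and fixes $\cP_n$, so that
\begin{equation}\label{VP}
\|F-\sV_nF\|_\infty\le4\dist(F,\cP_n).
\end{equation}

\begin{proof}[Proof of the upper bounds in Theorem \ref{ThmMain}]
For $\cK=\cK_{\rho,M}$, the zero algorithm has error $M$. Proposition \ref{PropUp}, applied to the set of admissible pairs, gives a map $A$ with values in $\cH_\infty$ and error $\lesssim R+\|\nu\|_\cC$. For $t<1$, the map $y\mapsto A(y)(t\,\cdot)$ takes values in $\cA$. Its error exceeds that of $A$ by at most $\sup_{F\in\cK}\|F-F(t\,\cdot)\|_\infty$, which tends to zero as $t\to1$. This proves \eqref{Main3}.

For $\cK=\cK(\boldsymbol\eps)$, the zero algorithm takes care of $n=0$. Let $n\ge1$ and $r=r_n\ge1/2$, and let $\cS$ consist of the pairs $(F(r\,\cdot),y)$ with $(F,y)$ admissible. Then $R_\cS\le R$ and $\nu_\cS(z)=r\nu(rz)$. We estimate the integral of $\nu_\cS$ over $\bD\cap\{|z-\xi|<h\}$. If $h\ge1-r$, a change of variables bounds it by
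\[
2\int_{\bD\cap\{|z-\xi|<2h\}}\nu_n\,d\sigma\lesssim h\|\nu_n\|_\cC .
\]
If $h<1-r$, the inequality $\nu_\cS\le R/(1-r)$ bounds it by $hR$. By \eqref{C1}, we get $\|\nu_\cS\|_\cC\lesssim R+\|\nu_n\|_\cC$.

With $A$ given by Proposition \ref{PropUp}, we define $\widetilde A(y):=(\sV_nA(y))(\cdot/r)\in\cP_{2n}$. For $p\in\cP_{2n}$, the maximum principle outside $\bD$ gives $\|p(\cdot/r)\|_\infty\le r^{-2n}\|p\|_\infty\le e^2\|p\|_\infty$. Since $\sV_n$ commutes with dilations, every admissible pair satisfies
\[
\|F-\widetilde A(y)\|_\infty\le\|F-\sV_nF\|_\infty+3e^2\|F(r\,\cdot)-A(y)\|_\infty\lesssim\eps_n+R+\|\nu_n\|_\cC .
\]
This proves \eqref{Main1}.
\end{proof}

\section{Placement of the Evaluation Points}\label{SecPts}

In this section, the data are exact unless stated otherwise. We write $Z=\{\zeta_1,\ldots,\zeta_m\}$ and
\[
s(Z):=\sum_{\zeta\in Z}(1-|\zeta|),\qquad B(z):=\prod_{\zeta\in Z\cap\bD}\frac{z-\zeta}{1-\bar\zeta z},\qquad\beta_n:=\bigg\|\frac{|B(z)|}{1-|z|^2}\mathbf 1_{\{|z|\le r_n\}}\bigg\|_\cC .
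\]

\subsection{Evaluations at arbitrary points of the closed disc}

The ratio $\El(\cK(\eps,\cP_n))/\eps$ is the infimum of the constants $\lambda$ for which some linear algorithm satisfies $\|F-A(\cL(F))\|_\infty\le\lambda\dist(F,\cP_n)$ for all $F\in\cA$. The next result shows that it stays bounded exactly when $\mu$ and $\beta_n$ both stay bounded.

\begin{prop}\label{PropB}
For every finite set $Z\subseteq\overline\bD$ and every $n\ge1$,
\begin{equation}\label{TwoSided}
(\mu+\beta_n)\,\eps\lesssim\El(\cK(\eps,\cP_n))\lesssim\mu\,(1+\beta_n)\,\eps .
\end{equation}
In particular,
\begin{equation}\label{LowS}
\El(\cK(\eps,\cP_n))\gtrsim\big(1+e^{-s(Z)}\ln n\big)\,\eps .
\end{equation}
\end{prop}

\begin{proof}
In view of \eqref{Main2}, the estimate \eqref{TwoSided} follows from
\[
\eps\,\frac{|B(z)|}{1-|z|^2}\le\nu(z)\le\mu\,\eps\,\frac{|B(z)|}{1-|z|^2},\qquad z\in\bD\setminus Z .
\]
The right-hand inequality is the Schwarz--Pick lemma for $F/B$. For the left-hand inequality, we insert in \eqref{DefNu} the function
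\[
F(w)=\eps B(w)\frac{w-z}{1-\bar zw}\prod_{\zeta\in Z\cap\bT}\Big(\frac{1-\bar\zeta w}2\Big)^t
\]
and let $t\downarrow0$.

For \eqref{LowS}, put $s=s(Z)$ and $r_*=(s+1)/(s+2)$. When $r_*\le r<1$, Jensen's formula and Jensen's inequality give
\[
\int_\bT|B(r\xi)|\,d\xi\ge\prod_{\zeta\in Z}\max\{r,|\zeta|\}\ge e^{-s/r}\ge e^{-s-1},
\]
where we used $-\ln x\le(1-x)/x$. It now follows from \eqref{C2} that
\[
\beta_n\ge e^{-s-1}\ln\frac{1-r_*^2}{1-r_n^2}\ge e^{-s-1}\ln\frac{n+1}{2s+4}\ge e^{-s-1}\ln n-1 .
\]
Since $\mu\ge1$, \eqref{LowS} is a consequence of \eqref{TwoSided}.
\end{proof}

We can now answer the question of \cite{IS}. The implication (b)$\Rightarrow$(a) below is due to Totik \cite{To}, and a proof is included for completeness.

\begin{thm}\label{ThmIS}
For finite sets $Z_1,Z_2,\ldots\subseteq\overline\bD$, the following are equivalent:
\begin{enumerate}[(a)]
\item there are functions $a_{j,\zeta}\in\cA$ such that $T_jF:=\sum_{\zeta\in Z_j}F(\zeta)\,a_{j,\zeta}$ converges uniformly to $F$ for every $F\in\cA$;
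\item $s(Z_j)\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). By the uniform boundedness principle, $\Lambda:=\sup_j\|I-T_j\|$ is finite. Fix $n\ge2$ and a bounded projection $\Pi$ of $\cA$ onto $\cP_n$. We have $\|(I-T_j)|_{\cP_n}\|\to0$. Thus, for large $j$, the maps $\Pi T_j:\cP_n\to\cP_n$ have uniformly bounded inverses $U_j$. The operators
\[
T_j':=T_j+(I-T_j)U_j\Pi T_j
\]
use only values on $Z_j$, fix $\cP_n$, and satisfy $\|T_j'-T_j\|\to0$. Their error over $\cK(1,\cP_n)$ is therefore at most $\Lambda+1$ for large $j$. By \eqref{LowS},
\[
\limsup_{j\to\infty}e^{-s(Z_j)}\lesssim\frac{\Lambda+1}{\ln n}.
\]
Since $n$ is arbitrary, (b) follows.

Conversely, let $s=s(Z)>1$ and $t=1-s^{-1/2}$. Let $QF$ be the orthogonal projection of $F$ onto $\cH_2\ominus B\cH_2$. It is a rational function that depends linearly on the values of $F$ on $Z\cap\bD$. We have $F-QF=BG$ with $\|G\|_{\cH_2}\le\|F\|_\infty$. For $|z|=t$, this gives $|G(z)|\le s^{1/4}\|F\|_\infty$, while
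\[
|B(z)|\le\exp\bigg(-\frac12\sum_{\zeta\in Z}\frac{(1-t^2)(1-|\zeta|^2)}{|1-\bar\zeta z|^2}\bigg)\le e^{-(1-t)s/4}.
\]
Hence $\|F-(QF)(t\,\cdot)\|_\infty\le\|F-F(t\,\cdot)\|_\infty+s^{1/4}e^{-\sqrt s/4}\|F\|_\infty$, which tends to zero as $s\to\infty$.
\end{proof}

\subsection{Evaluations at points on an inner circle}

Equispaced points on an inner circle were analyzed in \cite{EF} for the $\cH_2$-norm. For the uniform norm, they show that \eqref{LowS} is sharp for all values of the parameters.

\begin{prop}\label{PropCircle}
Let $0<r\le1$, let $m\ge2n\ge2$, and let $\zeta_k=r\exp(2\pi ik/m)$ for $k=1,\ldots,m$. Then
\[
\Eo(\cK(\eps,\cP_n))\asymp\eps,\qquad\El(\cK(\eps,\cP_n))\asymp(1+r^m\ln n)\,\eps .
\]
Consequently, for every $s\ge0$ and $n\ge1$,
\begin{equation}\label{Sharp}
\inf_{Z:\ s(Z)\le s}\El(\cK(\eps,\cP_n))\asymp(1+e^{-s}\ln n)\,\eps .
\end{equation}
\end{prop}

\begin{proof}
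Put $\tau=r^m$. Then $B(z)=(z^m-\tau)/(1-\tau z^m)$ if $r<1$, and $B=1$ if $r=1$. We first prove that $\mu\lesssim1$. Let $F\in\ker(\cL)$ and $p\in\cP_n$ satisfy $\|F-p\|_\infty\le1$.

If $\tau\ge1/24$, we note that $|p(\zeta_k)|\le1$, so $\|p(r\,\cdot)\|_\infty\lesssim1$ by (iii). Hence $\|p\|_\infty\lesssim r^{-n}\le\sqrt{24}$, and $\|F\|_\infty\lesssim1$.

If $\tau<1/24$, we write $F=BG$ with $\|G\|_\infty=\|F\|_\infty$. We have $\|B-z^m\|_\infty\le4\tau$ and $\sV_n(z^mG)=0$, so $\|\sV_nF\|_\infty\le12\tau\|F\|_\infty\le\|F\|_\infty/2$. Then \eqref{VP} gives $\|F\|_\infty\le8$.

As for $\beta_n$, the circular means of $|B|$ are at least $|B(0)|=\tau$, and $|B(z)|\le\tau+|z|^m$. Since $(n+1)/2\le1/(1-r_n^2)\le n+1$, we deduce from \eqref{C2} that
\[
\tau\ln\frac{n+1}2\le\beta_n\le\tau\ln(n+1)+\frac{2(n+1)}{m+2}\le\tau\ln(n+1)+1 .
\]
The first assertion now follows from (i) and \eqref{TwoSided}. For \eqref{Sharp}, we combine \eqref{LowS} with the choice $m>\max\{2n,s\}$ and $r=1-s/m$, for which $s(Z)=s$ and $r^m\le e^{-s}$.
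\end{proof}

Thus near-best linear identification at degree $n$ requires $s(Z)\ge\ln\ln n-O(1)$. For large $n$, it is achieved by $2n$ equispaced points at distance $(\ln\ln n)/(2n)$ from the torus.

\begin{rk}
This gain requires accurate data. If $\delta_k\ge\delta$ for all $k$, then the polynomial $\frac\delta2(w-z)\sum_{j<n-1}\bar z^jw^j$ lies in $\cK^0$, so $\nu(z)\ge\frac\delta2\sum_{j<n-1}|z|^{2j}$. By \eqref{C2} and \eqref{Main2}, we get $\El(\cK(\eps,\cP_n))\gtrsim\delta\ln n$ wherever the points are placed, in line with \cite{Pa92}.
\end{rk}

\subsection{Evaluations at points on the unit circle}

For the model of \cite{HJN}, Theorem \ref{ThmMain} is fully explicit. With $B_\rho(z):=\prod_k\rho(z-\zeta_k)/(\rho^2-\bar\zeta_kz)$, one has $\cK^0=B_\rho\,\cK_{\rho,M}$. The Schwarz--Pick lemma then gives $\nu$ exactly outside $Z$, and \eqref{Main3} becomes
\[
\El(\cK_{\rho,M})\asymp M\min\bigg\{1,\ \|B_\rho\|_\infty+\bigg\|\frac{\rho\,|B_\rho(z)|}{\rho^2-|z|^2}\bigg\|_\cC\bigg\}.
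\]
This holds for arbitrary points. For the $m$th roots of unity, $B_\rho(z)=\rho^m(z^m-1)/(\rho^{2m}-z^m)$, so $|B_\rho(0)|=\rho^{-m}$ and $\|B_\rho\|_\infty\le2\rho^{-m}$. Using \eqref{C2} as in the previous proof, we obtain
\[
\Eo(\cK_{\rho,M})\asymp M\rho^{-m},\qquad\El(\cK_{\rho,M})\asymp M\min\Big\{1,\ \rho^{-m}\ln\frac{e\rho}{\rho-1}\Big\}.
\]

For points on $\bT$, the method also covers rational models with arbitrary prescribed poles. Let $\Theta$ be a Blaschke product with zeros $\alpha_1,\ldots,\alpha_d\in\bD$, and let
\[
\cV:=\cH_2\ominus w\Theta\cH_2=\bigg\{\frac{p(w)}{\prod_j(1-\bar\alpha_jw)}:p\in\cP_{d+1}\bigg\}.
\]
We define $\nu_\cV(z)$ as the supremum of $|V'(z)|$ over all $V\in\cV$ with $V(z)=0$ and $\max_k|V(\zeta_k)|\le1$.

\begin{prop}
For distinct points $\zeta_1,\ldots,\zeta_m\in\bT$ with $m>d$,
\[
\El(\cK(\eps,\cV))\asymp\big(\mu+\|\nu_\cV\|_\cC\big)\,\eps,\qquad\frac12\,\frac{1-|\Theta(z)|^2}{1-|z|^2}\le\nu_\cV(z)\le\mu\,\frac{1-|\Theta(z)|^2}{1-|z|^2}.
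\]
\end{prop}

\begin{proof}
A linear algorithm $A(y)=\sum_ky_ka_k$ has finite error exactly when $A\circ\cL$ fixes $\cV$. Its error is then $\eps\|I-A\circ\cL\|=\eps(1+\max_\bT\sum_k|a_k|)$, by the Rudin--Carleson theorem as in the proof of \cite[Theorem 3]{EF}. If $V\in\cV$ vanishes at $z\in\bD$, then $V/(w-z)\in\cV$, and so
\[
V'(z)=\sum_k\frac{V(\zeta_k)\,a_k(z)}{\zeta_k-z}.
\]
Together with \eqref{C3} and (i), this gives the lower bound for $\El$.

For the upper bound, we apply Proposition \ref{PropUp} to
\[
\cS=\{(V,y):V\in\cV,\ \max_k|y_k-V(\zeta_k)|\le1\},
\]
for which $R_\cS=\mu-1$ by (ii). We obtain coefficients $a=(a_k)\in\cH_\infty^m$ that reproduce $\cV$ and satisfy $\sum_k|a_k|\lesssim\mu+\|\nu_\cV\|_\cC$. Let $a^0\in\cA^m$ be any coefficients reproducing $\cV$. The coefficients $a(t\,\cdot)+a^0-a^0(t\,\cdot)$ belong to $\cA^m$ and still reproduce $\cV$. For $t$ close to $1$, they obey the same bound with a larger constant.

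Finally, let $k_z(w)=(1-\overline{\Theta(z)}\Theta(w))/(1-\bar zw)$. The function $(w-z)k_z/2$ lies in $\cV$, is bounded by $1$, and has derivative $k_z(z)/2$ at $z$. This gives the lower bound for $\nu_\cV$. Since $\cV\perp w\Theta\cH_2$, every $V\in\cV$ satisfies $V'(z)=\langle V,wk_z^2\rangle_{\cH_2}$. Hence $|V'(z)|\le\|V\|_\infty\|k_z\|_{\cH_2}^2=\|V\|_\infty k_z(z)$, and (ii) gives the upper bound for $\nu_\cV$.
\end{proof}

\section{Conclusion}\label{SecConc}

For approximability models and for the classical model of robust identification, the optimal error of linear algorithms is determined by two scalar extremal problems: the one defining $R$ and the one defining $\nu$. This decides which evaluation points allow for linear recovery, and at what cost. Several questions remain.

{\em Explicit algorithms.} Our upper bounds come from duality, and we have not tracked their constants. Closed-form coefficients attaining the order given in Theorem \ref{ThmMain} would be useful in practice.

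{\em Other measurements.} The upper bounds in Theorem \ref{ThmMain} use nothing about the data beyond the fact that the admissible pairs form a convex balanced set. The lower bounds rely on the behavior of point values under division by $w-z$. We do not know the right statement for noisy time-domain data.

{\em Matrix-valued systems.} The results can be applied entry by entry, at a cost that depends on the numbers of inputs and outputs. The sharp dependence on these numbers, for errors in operator norm, is not addressed here.

\section*{Appendix: Proof of the Lifting Theorem}

The proof of Theorem \ref{ThmLift} borrows two known devices. One is the passage from $\cH_\infty$ to $\cH_1$ by duality and outer functions, which is familiar from lifting problems, see e.g.\ \cite{Ko}. The other is the propagation of an estimate along small analytic discs, as in the theory of Hardy martingales \cite{Gar}. Carleson conditions on the variation of an analytic family of subspaces also appear, for Hilbert spaces, in \cite{TW}. What makes $\nu_f$ suited to these devices is the identity
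\begin{equation}\label{Cov}
\nu_{Gf}=|G|\,\nu_f\qquad\mbox{for every zero-free scalar analytic function }G,
\end{equation}
which has no counterpart for $\|f'\|$. We begin with a local statement.

\begin{lem}\label{LemLocal}
Let $g$ be analytic near $\overline\bD$ with values in $X/N$, and put
\[
D:=\int_\bT\|g\|\,d\xi-\|g(0)\|+\int_{|w|<1/2}\nu_g\,d\sigma .
\]
Let $x\in X$ satisfy $qx=g(0)$ and $\|x\|\le3\|g(0)\|$. Then there is an analytic $\lambda:\{|w|<1/4\}\to X$ such that
\[
q\circ\lambda=g,\qquad\lambda(0)=x,\qquad\int_\bT\|\lambda(\xi/8)\|\,d\xi\le\|x\|+CD .
\]
\end{lem}

\begin{proof}
If $g(0)=0$, we set $\phi=1$. Otherwise, we pick a functional $\ell$ of norm one with $\ell(g(0))=\|g(0)\|$ and set $\phi=\ell(g)/\|g(0)\|$. In both cases, $\phi(0)=1$ and $|\phi|\,\|g(0)\|\le\|g\|$. We claim that
\begin{equation}\label{Claim}
\|g(w)-\phi(w)g(0)\|\lesssim D\qquad\mbox{for }|w|\le1/4 .
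\end{equation}

A scalar function with $\phi(0)=1=\|\phi\|_{\cH_1}$ is constant. By a normal family argument, there is therefore an absolute $c_0\in(0,1]$ such that $\phi(0)=1$ and $\|\phi\|_{\cH_1}\le1+c_0$ imply $|\phi(w)|\ge1/2$ for $|w|\le1/2$. Also, since $\|g\|$ is subharmonic,
\[
\|g(w)\|\le3(\|g(0)\|+D)\qquad\mbox{for }|w|\le1/2 .
\]
This proves \eqref{Claim} when $D\ge c_0\|g(0)\|$.

In the remaining case, we may normalize so that $\|g(0)\|=1$ and $D<c_0$. Then $1/2\le|\phi|\le\|g\|\le6$ for $|w|\le1/2$. The numerator in
\[
\Big(\frac g\phi\Big)'=\frac{\ell(g)\,g'-\ell(g')\,g}{\phi^2}
\]
does not change when $g'$ is replaced by $g'-cg$. Hence $\|(g/\phi)'\|\le48\,\nu_g$ for $|w|\le1/2$. The function $\|(g/\phi)'\|$ is subharmonic there, so it is $\lesssim D$ for $|w|\le1/4$. Integrating from $0$ and multiplying by $\phi$, we obtain \eqref{Claim}.

By \eqref{Claim} and the Cauchy estimates, $g-\phi\,g(0)=\sum_{j\ge1}y_jw^j$ with $\|y_j\|\lesssim4^jD$. We choose $x_j\in X$ with $qx_j=y_j$ and $\|x_j\|=\|y_j\|$, and we set
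\[
\lambda(w):=\phi(w)\,x+\sum_{j\ge1}x_jw^j .
\]
The series has norm $\lesssim D$ for $|w|=1/8$. If $g(0)\ne0$, the mean of $\|\phi\,x\|$ over this circle is at most $(1+D/\|g(0)\|)\|x\|\le\|x\|+3D$. If $g(0)=0$, then $x=0$. The lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThmLift}]
We may assume that $\|\nu_f\|_\cC<\infty$. Composing $f$ with a linear right inverse of $q$ gives a bounded analytic lifting $b_0$. We have to bound the distance in $L_\infty(\bT;X)$ from $b_0$ to the weak$^*$-closed subspace $\cH_\infty(N)$. This distance is attained.

\medskip\noindent{\em Reduction to an $\cH_1$-estimate.}
By duality, the distance is the supremum of $\Re\int_\bT\langle b_0,\Phi\rangle\,d\xi$ over all $\Phi\in L_1(\bT;X^*)$ of norm at most one such that
\begin{equation}\label{Ann}
\langle v,\Phi\rangle\mbox{ belongs to $\cH_1$ and vanishes at $0$, for every }v\in N .
\end{equation}
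Here the pairing is bilinear. Given such a $\Phi$, let $G$ be the outer function with $|G|=1+\|\Phi\|$ on $\bT$. Then $\|G\|_{\cH_1}\le2$ and $1/G\in\cH_\infty$. We replace $b_0$, $f$, $\Phi$ by $Gb_0$, $Gf$, $\Phi/G$. This preserves both the pairing and \eqref{Ann}. By \eqref{Cov} and the definition of the Carleson norm, it is enough to prove that
\begin{equation}\label{Goal}
\Re\int_\bT\langle b_0,\Phi\rangle\,d\xi\lesssim\int_\bT u\,d\xi+\int_\bD\nu_f\,d\sigma,\qquad u:=\|f\|,
\end{equation}
whenever $b_0\in\cH_1(X)$, $f=q\circ b_0$, $\nu_f$ is integrable, and $\Phi$ satisfies \eqref{Ann} and $\|\Phi\|\le1$ almost everywhere.

\medskip\noindent{\em An auxiliary function.}
We extend $\Phi$ harmonically to $\bD$, and we let $U$ be the harmonic extension of the boundary function $\Re\langle b_0,\Phi\rangle$. The left-hand side of \eqref{Goal} is $U(0)$. With $h(z):=U(z)-\Re\langle b_0(z),\Phi(z)\rangle$, we define
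\begin{align*}
W(z)&:=U(z)+\max_{v\in N}\big\{\Re\langle v,\Phi(z)\rangle-2\|b_0(z)+v\|\big\}\\
&\phantom{:}=h(z)+\max_{qx=f(z)}\big\{\Re\langle x,\Phi(z)\rangle-2\|x\|\big\}.
\end{align*}
The last expression in braces lies between $-3\|x\|$ and $-\|x\|$. So the maximum is attained at some $x$ with $\|x\|\le3u(z)$, the function $W$ is continuous on $\bD$, and $W\le h$. By \eqref{Ann}, we have
\[
W(0)=U(0)-2u(0).
\]
As $r\to1$, we have $b_0(r\,\cdot)\to b_0$ in $L_1$, and $\Phi(r\,\cdot)\to\Phi$ boundedly and almost everywhere. The circular means of $h$ are therefore bounded and tend to zero.

\medskip\noindent{\em An approximate mean value inequality.}
Let $\varphi_z(w)=(z+w)/(1+\bar zw)$ and $\varrho(z,t)=|z-t|/|1-\bar zt|$. We introduce the means
\[
\sS_rW(z):=\int_\bT W(\varphi_z(r\xi))\,d\xi,\qquad\sS:=\sS_{1/16},
\]
and the function
\[
\psi(z):=u(z)-\int_\bD\ln\frac1{\varrho(z,t)}\,\frac{\nu_f(t)}{1-|t|^2}\,d\sigma(t).
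\]
This function is locally bounded, because $\nu_f$ is integrable and locally bounded. By Jensen's formula,
\begin{equation}\label{Jensen}
\sS_r\psi(z)-\psi(z)=\sS_ru(z)-u(z)+\int_\bD\ln^+\!\frac r{\varrho(z,t)}\,\frac{\nu_f(t)}{1-|t|^2}\,d\sigma(t).
\end{equation}
Since $u$ is subharmonic, this quantity is nonnegative and nondecreasing in $r$.

Fix $z\in\bD$ and write $t(w)=\varphi_z(w/2)$. We apply Lemma \ref{LemLocal} to $g=f\circ t$ and to a maximizer $x$ in the definition of $W(z)$. We have $\nu_g=|t'|\,\nu_f\circ t$ and $|t'|\ge(1-|t|^2)/2$. A change of variables and \eqref{Jensen} thus give
\[
D\le\sS_{1/2}u(z)-u(z)+2\int_{\varrho(z,t)<1/4}\frac{\nu_f(t)}{1-|t|^2}\,d\sigma(t)\le3\big(\sS_{1/2}\psi(z)-\psi(z)\big).
\]
The function $v(w):=\lambda(w)-b_0(t(w))$ is analytic with values in $N$, so
\[
W(t(w))\ge U(t(w))+\Re\langle v(w),\Phi(t(w))\rangle-2\|\lambda(w)\| ,
\]
with equality at $w=0$. Expanding $v$ in a basis of $N$ and using \eqref{Ann}, we see that $\langle v(w),\Phi(t(w))\rangle$ is analytic in $w$. The first two terms on the right are therefore harmonic. Averaging over $|w|=1/8$ yields $\sS W(z)\ge W(z)-2CD$. We have shown that
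\begin{equation}\label{Step}
W-\sS W\le C\,(\sS_{1/2}\psi-\psi)\qquad\mbox{on }\bD .
\end{equation}

\medskip\noindent{\em Iteration.}
The operator $\sS$ commutes with composition by automorphisms of $\bD$. Its powers can hence be written as $\sS^k=\int\sS_r\,d\pi_k(r)$, where each $\pi_k$ is a probability measure with compact support in $[0,1)$. For $\omega(z)=(1-|z|^2)^{1/2}$ and $a=1/16$, we have
\[
\sS\omega(z)=\omega(z)\int_\bT\frac{\sqrt{1-a^2}}{|1+a\bar z\xi|}\,d\xi\le\vartheta\,\omega(z),\qquad\vartheta:=\int_\bT\sqrt{P_a(\xi)}\,d\xi<1 .
\]
Here we used the monotonicity of circular means and the strict Cauchy--Schwarz inequality. It follows that $\int\omega\,d\pi_k\le\vartheta^k$, so the mass of $\pi_k$ escapes to $r=1$. This has two consequences. First,
\[
\limsup_{k\to\infty}\sS^kW(0)\le\lim_{k\to\infty}\sS^kh(0)=0 .
\]
Second, there is an absolute integer $p$ with $\pi_p([1/2,1))\ge1/2$. The monotonicity in \eqref{Jensen} then gives $\sS_{1/2}\psi-\psi\le2(\sS^p\psi-\psi)$, and \eqref{Step} becomes
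\[
W-\sS W\le C\,(\sS^p\psi-\psi).
\]
We apply $\sS^k$, evaluate at $0$, and sum over $k=0,\ldots,K-1$. Both sides telescope. Since $\psi(0)\le\sS^j\psi(0)\le\sS^ju(0)\le\int_\bT u\,d\xi$ for all $j$, we get
\[
W(0)-\sS^KW(0)\le C\sum_{j=0}^{p-1}\big(\sS^{K+j}\psi(0)-\sS^j\psi(0)\big)\le Cp\,\Big(\int_\bT u\,d\xi-\psi(0)\Big).
\]
Letting $K\to\infty$ and recalling the value of $W(0)$, we arrive at
\[
U(0)\lesssim\int_\bT u\,d\xi+\int_\bD\frac{\ln(1/|t|)}{1-|t|^2}\,\nu_f(t)\,d\sigma(t).
\]
For $|t|\ge1/2$, the weight in the last integral is at most $1$. For $|t|<1/2$, it is integrable, and $\nu_f(t)\le\|f'(t)\|\le4\int_\bT u\,d\xi$ by Cauchy's formula. This establishes \eqref{Goal}, and with it the theorem.
\end{proof}

\end{document}
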